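# On Self-Tuning Exploration in Misspecified Continuous Space Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies with square root regret for linear quadratic systems let their exploration die out, and their guarantees require an exact linear model. Faradonbeh, Tewari, and Michailidis argued heuristically that a bootstrap policy copes with a wrong model by tuning its exploration to the misfit. We show that a structural break of vanishing size destabilizes that policy. We then construct a policy whose exploration provably tunes itself. It knows nothing about the dynamics, the horizon, or the gain $\varepsilon$ of the unmodeled dynamics, which may be nonlinear, time-varying, and adversarial. On every stabilizable system, it is stable up to the largest margin attainable with known dynamics. With high probability, its regret is $O(\sqrt{n\log\log n}+\varepsilon n)$ at all times $n$. We prove that the margin and the linear dependence on $\varepsilon$ are optimal, and that no policy has this regret guarantee with probability one.

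## I. Introduction

Reinforcement learning for linear quadratic (LQ) systems is well understood when the model is correct. Optimism [2] and input perturbation [3], [4] give regret of order $\sqrt n$ up to logarithms, and this order is optimal [4]. Exact asymptotics [5] and almost sure bounds [6] are also available. In these policies the exploration vanishes over time. It can therefore be overwhelmed by an arbitrarily small modeling error, a danger known in adaptive control since the examples of Rohrs et al. [7].

Existing remedies give up part of the goal. Robust adaptive control provides stability and mean square error bounds rather than optimal regret [8], [9]. The controllers of Cusumano and Poolla [10] and Chen et al. [11] tolerate unmodeled dynamics of the kind studied here, but guarantee only a finite gain. Nonstochastic control assumes bounded disturbances [12]. The closest regret analysis is that of Lee, Rantzer, and Matni [13]. There the plant is linear and its parametrization is misspecified. A stabilizing controller is given, and the exploration is set using a bound on the misspecification. With a known horizon and a stabilizing controller one can also explore first and then commit, but such a policy never recovers from an unlucky estimate or a break.

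Faradonbeh, Tewari, and Michailidis [1] proposed a different route. In their residual bootstrap policy, the data determine the amount of exploration. They argued that a misfit increases exploration, which in turn corrects the estimates, and supported this with simulations of structural breaks. Whether such a feedback mechanism can be both robust and efficient was left without proof.

In this paper, we answer that question. The mechanism fails for the policy of [1], but it succeeds if the exploration responds to disagreements between estimates made at different levels of exploration. To our knowledge, the resulting policy is the first to combine square root regret at all times with guarantees under unmodeled dynamics of unknown gain. For a correct model, it has almost sure regret $O(\sqrt{n\log\log n})$ without the prior stabilization assumed in [1], [5], [6].

Several ingredients have earlier sources. Searching a dense list of controllers goes back to Mårtensson [14]; see also [10]. Falling back on a safe gain is used in [5], [6]. Our test combines backtracking from noisy search [15] with Lepskii's comparison across scales [16]. In linear bandits, elimination adapts to unknown misspecification [17], although it never reverses a decision. Our lower bounds use closed-loop non-identifiability [18], [4], and resemble arguments for corrupted bandits [19].

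Section II formulates the problem, Section III describes the algorithms, and Section IV states the results. The proofs are in the appendices.

*Notation.* $A'$ is the transpose of $A$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|v\|_P^2=v'Pv$. The letters $C$ and $\kappa$ denote large and small positive constants that may change between occurrences.

## II. Setting and Problem Formulation

The state $x(t)\in\mathbb R^p$ and the input $u(t)\in\mathbb R^r$ obey
$$x(t+1)=A_0x(t)+B_0u(t)+\xi(t+1)+\Delta(t). \tag{1}$$
Here $\theta_0=[A_0,B_0]$ is unknown, $\xi$ is noise, and the *perturbation* $\Delta$ is whatever the linear model omits. Let $z(t)=[x(t)',u(t)']'$.

**Assumption 1.** The pair $(A_0,B_0)$ is stabilizable and $x(0)$ is deterministic. The noise vectors are i.i.d., centered, and sub-Gaussian, with covariance $\Sigma\succ0$.

Let $\mathcal F_t$ contain $x(t)$ and everything that happened earlier. The policy's fresh randomness at time $t$ and $\xi(t+1)$ are independent of each other and of $\mathcal F_t$. The vector $\Delta(t)$ need only be $\mathcal F_{t+1}$-measurable, so it may react to both.

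**Definition 1.** Put $E_n=\sum_{t<n}\|\Delta(t)\|^2$ and $Z_n=\sum_{t<n}\|z(t)\|^2$. The perturbation has *gain* $(\varepsilon,b)$ if
$$E_n\le b+\varepsilon^2(n+Z_n)\quad\text{for all }n. \tag{2}$$
It is also *smooth* if $\Delta(t)=f_t(u(t))$ for an $\varepsilon$-Lipschitz function $f_t$ determined by $\mathcal F_t$ and $\xi(t+1)$.

Parameters that drift or jump within distance $\varepsilon$ of $\theta_0$, independently of the current input, give a smooth perturbation. So does a wrong model dimension, when the hidden linear dynamics have $H_\infty$ norm at most $\varepsilon$. Condition (2) further allows discontinuous nonlinearities and adversaries that save their energy for later.

For a stabilizing feedback gain $K$, define the margins
$$\varepsilon(K)=\Big(\sup_{|\omega|=1}\big\|[I,K']'(\omega I-A_0-B_0K)^{-1}\big\|\Big)^{-1},\qquad \varepsilon^\star=\sup_K\varepsilon(K).$$

The cost is $c(x,u)=x'Q_xx+u'Q_uu$, with known $Q_x,Q_u\succ0$. Write $c_t=c(x(t),u(t))$ and $W_n=\sum_{t<n}c_t$. For stabilizable $\theta$, let $P(\theta)$ be the positive definite solution of the algebraic Riccati equation, $G(\theta)$ the optimal feedback gain, and $J(\theta)=\operatorname{tr}(P(\theta)\Sigma)$ the optimal average cost. These are smooth functions on the open set of stabilizable parameters.

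Abbreviate $P=P(\theta_0)$, $G_0=G(\theta_0)$, $J_0=J(\theta_0)$, and $H=Q_u+B_0'PB_0$. The Riccati equation gives
$$c(x,u)+\|A_0x+B_0u\|_P^2-\|x\|_P^2=\|u-G_0x\|_H^2. \tag{3}$$
We measure performance by the *regret* and the *control error*,
$$\mathcal R_n=W_n-nJ_0,\qquad \mathcal D_n=\sum_{t<n}\|u(t)-G_0x(t)\|_H^2 .$$
A decision maker who knows $\theta_0$ can make $\mathcal D_n$ zero under every perturbation. Thus $\mathcal D_n$ isolates the cost of learning.

**Problem 1.** Design one policy, independent of $\theta_0,\Sigma,\varepsilon,b$, and the horizon, that keeps the average cost bounded for as large an $\varepsilon$ as possible and minimizes the growth of $\mathcal R_n$ and $\mathcal D_n$.

## III. Algorithms

The policy adds independent random signs $s(t)\in\{-1,1\}^r$, scaled by an amplitude $a$, to a linear feedback. An experiment of length comparable to $t$ then has estimation error of order $(\mu_t^2+\varepsilon)/a$, where
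$$\mu_t=\big(t^{-1}\log\log 16t\big)^{1/4},\qquad t\ge1 .$$
The sequence $\mu_t$ decreases, $t\mu_t^4$ increases, and $\mu_{2t}\le0.9\mu_t$.

Exploration costs about $a^2$ per step, so the best amplitude is about $\max(\mu_t,\sqrt\varepsilon)$. The residuals do not reveal $\varepsilon$. For example, $\Delta(t)=-aB_0s(t)$ has gain of order $a$, yet it produces data that fit a linear model with zero input matrix perfectly well.

### A. Backtracking Test

The policy stores a working model $\widehat\theta$ and a stack of earlier estimates $\theta^{(1)},\dots,\theta^{(j)}$. At *depth* $j$ it explores with amplitude $2^{-j}$. Agreement with the stack reduces the exploration, and disagreement increases it.

> **Algorithm 1: TEST**
>
> **Inputs:** time $t$, estimate $\widetilde\theta$, stack $\theta^{(1)},\dots,\theta^{(j)}$.
>
> Check whether
> $$\|\widetilde\theta-\theta^{(i)}\|\le 2^{1-i}-(2^{-i}\mu_t)^{1/2}\quad\text{for all }i\le j. \tag{4}$$
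> - If so, *accept*: set $\widehat\theta=\widetilde\theta$. If also $2^{-j-1}\ge\mu_t$, append $\theta^{(j+1)}=\widetilde\theta$.
> - If not, delete $\theta^{(j)}$.

The estimate $\theta^{(i)}$ confines the working model to a ball of radius $2^{1-i}$, and the test can remove it only after an experiment of amplitude $2^{-i}$. Weak experiments, which are cheap to corrupt, therefore cannot drag the model far. The tolerances in (4) widen slowly with time. This prevents an estimate that once passed narrowly from causing an expensive retreat much later.

### B. Policy Design

Fix a dense sequence $K_1,K_2,\dots$ in $\mathbb R^{r\times p}$. The *estimate* from a time interval is the minimum norm minimizer of $\sum\|x(t+1)-\theta z(t)\|^2$ over that interval.

> **Algorithm 2: POLICY DESIGN**
>
> Set $N=1$ and start a safe phase at time $0$.
>
> **Safe phase starting at $\tau$.** Apply $u(t)=K_Nx(t)+s(t)$. At each time $t>\tau$, before acting:
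> - If $W_t>N(W_\tau+t)$, increase $N$ by one and start a new safe phase.
> - Otherwise, if $t\ge2\max(\tau,W_\tau)$ and $c_{t-1}\le4N$, the phase *succeeds*. Accept its estimate without a test, make it the only element of the stack, and start an episode.
>
> **Episode starting at $\tau$, at depth $j$.** For $t=\tau,\dots,2\tau-1$:
> - If $\widehat\theta$ is not stabilizable, or $W_t+c\big(x(t),G(\widehat\theta)x(t)\big)>2Nt-t^{2/3}$, *abort* and start a safe phase.
> - Otherwise apply $u(t)=G(\widehat\theta)x(t)+2^{-j}s(t)$.
>
> At time $2\tau$, pass the episode's estimate to TEST. Start a safe phase if the stack is empty, and another episode otherwise.

**Remark 1.** If a stabilizing gain $K$ is known, one may take $K_N=K$ for all $N$, so that no search takes place. Theorem 1 below then holds with $\varepsilon(K)$ in place of $\varepsilon^\star$, by the same proof.

## IV. Theoretical Results

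Set $\varrho=\sqrt\varepsilon$ for a general perturbation and $\varrho=\varepsilon$ for a smooth one. The policy is not told which case holds.

**Theorem 1.** *Let Assumption 1 hold, and fix $\delta\in(0,1)$, $b\ge0$, and $\bar\varepsilon<\varepsilon^\star$. There is a constant $C$ with the following property. For every $\varepsilon\in[0,\bar\varepsilon]$ and every perturbation of gain $(\varepsilon,b)$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$|\mathcal R_n|\le C\big(\sqrt{n\log\log16n}+\varepsilon n\big),\qquad \mathcal D_n\le C\big(\sqrt{n\log\log16n}+\varrho^2n\big)$$
*for all $n\ge1$. On the same event, if $\varepsilon\le1/C$ and $n\ge C$, the working model at time $n$ satisfies $\|\widehat\theta-\theta_0\|\le C\max(\mu_n,\varrho)$.*

The constant depends on $\delta,b,\bar\varepsilon$, the nominal problem, and the sequence $K_N$. It does not depend on $n$, $\varepsilon$, or the perturbation. We do not optimize it, and the search for a safe gain can make it very large.

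**Corollary 1.** *Under any perturbation of gain $(\varepsilon,b)$ with $\varepsilon<\varepsilon^\star$, we have $\sup_nW_n/n<\infty$ almost surely. Under any perturbation, $\mathcal R_n=O(\sqrt{n\log\log n})$ almost surely on the event $\sum_t\|\Delta(t)\|^2<\infty$.*

The second statement covers finitely many resets and structural breaks of any size, with $\theta_0$ the final regime. This is the situation simulated in [1]. Its rate is that of the law of the iterated logarithm for the optimal policy's own cost.

We next show that the other features of Theorem 1 cannot be improved. Call a policy *self-optimizing* if $W_n/n\to J(\theta)$ almost surely on every unperturbed stabilizable system $\theta$. Algorithm 2 is self-optimizing by Corollary 1.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For every $\varepsilon>\varepsilon^\star$ and every policy, even one that knows $\theta_0$, some perturbation of gain $(\varepsilon,0)$ gives $W_n/n\to\infty$ almost surely.*

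*Suppose further that the noise is Gaussian and $A_0\ne0$. There is $\kappa>0$ such that the following hold for every self-optimizing policy.*

*(b) For every $\varepsilon\in(0,\kappa]$, some perturbation of gain $(\varepsilon,0)$ gives $\limsup_n\mathcal D_n/n\ge\kappa\varepsilon$ almost surely.*

*(c) For every $\varepsilon>0$, some perturbation of gain $(\varepsilon,0)$ gives $\liminf_n\mathcal R_n/n\ge\kappa$ with positive probability.*

Part (a) is the classical $H_\infty$ limit [20] in our setting. Together with Corollary 1, it says that learning costs no stability margin. By part (b), a control error of order $\varepsilon$ per step is unavoidable, however slowly a policy is willing to learn. By part (c), Theorem 1 is false with $\delta=0$ for every policy.

Finally, consider the bootstrap policy [1, Algorithm 2]. At the times $n_k=\lceil\beta^k\rceil$, with $\beta>1$, it fits all the data by least squares. It simulates the fitted model using the past gains and resampled centered residuals, and refits on the simulated path. It applies the optimal gain $g_k$ of the refit until time $n_{k+1}$.

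For its unperturbed run, let $U_k=\sum_{t<n_k}z(t)z(t)'$, and let $\Omega_0$ be the event that
$$g_k-G_0=O(n_k^{-1/5})\qquad\text{and}\qquad\lambda_{\min}(U_k)\ge n_k^{2/5}\ \text{ for all large }k.$$
These rates are weaker than those asserted in the proof of [1, Theorem 1].

**Theorem 3.** *Let $p=r=1$, $|A_0|>1$, $B_0\neq0$, and let the noise be standard Gaussian. Almost surely on $\Omega_0$, there are infinitely many $k$ and numbers $e_k=O(n_k^{-1/6})$, determined by the history through the choice of $g_k$, with the following property. If $A_0$ changes to $A_0+e_k$ at time $n_k$, then the bootstrap policy has $W_{n_{k+2}}\ge\exp(\kappa n_k)$, with conditional probability tending to one along these $k$.*

The break is too small to enlarge the residuals. Least squares attributes it to the latest small change of gain and concludes that the input has no effect, so the policy switches off the control. This does not conflict with the recovery from early breaks observed in [1].

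## V. Concluding Remarks

We showed that exploration can tune itself to an unknown modeling error. A single policy attains square root regret, the optimal stability margin, and the optimal order of control error under misspecification. The useful signal is disagreement across levels of exploration, since the residuals can miss the error entirely.

Our policy randomizes the inputs rather than resampling the data, and our noise assumption is stronger than the moment condition in [1]. Versions based on resampling, heavier tails, and imperfect observation remain to be studied, as does the sharp constant in front of $\varepsilon n$.

## Appendix A: Auxiliary Results

In Appendices A and B, constants have the dependence stated after Theorem 1. Put
$$\nu_t=\mu_t^2+\varepsilon,\qquad\bar\mu_t=\max(\mu_t,\varrho).$$
Every input has the form $G_tx(t)+a_ts(t)$, with $G_t$ and $a_t\le1$ being $\mathcal F_t$-measurable. In the smooth case, let $\Delta^\circ(t)=f_t(G_tx(t))$.

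**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $n\ge1$. The sums over $t<n$ of*
$$\xi(t+1)\xi(t+1)'-\Sigma,\qquad s(t)s(t)'-I,\qquad \xi(t+1)s(t)'$$
*have norm at most $Cn\mu_n^2$. With $m=n+Z_n$, the sums of $\xi(t+1)z(t)'$, of $x(t)s(t)'$, and, in the smooth case, of $\Delta^\circ(t)s(t)'$ have norm at most $C\sqrt{m\log\log16m}$.*

*Proof.* We use the finite-time law of the iterated logarithm [21]. Suppose a martingale has conditionally sub-Gaussian increments, and $V_n$ is one plus the sum of their predictable variance proxies. Then, with probability $1-\delta'$, it is bounded by $C_{\delta'}\sqrt{V_n\log\log16V_n}$ for all $n$. The same holds with $V_n=n$ for centered i.i.d. sub-exponential increments.

Apply this to each matrix entry. For the last sum, reveal $\xi(t+1)$ before $s(t)$, and note that $\sum_{t<n}\|\Delta^\circ(t)\|^2\le2E_n+2r\varepsilon^2n\le Cm$. ∎

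The remaining arguments for Theorem 1 are deterministic on this event.

**Lemma 2.** *At all times $N\le C$ and $W_n\le Cn$. A safe phase starting at $\tau$ ends by time $C(\tau+1)$.*

*Proof.* The quantities $W_n$ and $Z_n$ are comparable, and $\sum_{t\le n}\|\xi(t)\|^2\le Cn$. So (1) and (2) give
$$\|x(n)\|^2\le C(W_n+n+1). \tag{5}$$
Choose $\varepsilon_1>\bar\varepsilon$ and a closed ball $\mathcal K$ of stabilizing gains, of positive radius, on which $\varepsilon(K)\ge\varepsilon_1$. Suppose a safe phase starting at $\tau$ uses a gain in $\mathcal K$. For $t>\tau$ up to the end of the phase, let $Y=(Z_t-Z_\tau)^{1/2}$. Linearity, (2), and (5) give
$$Y\le\varepsilon_1^{-1}E_t^{1/2}+C\|x(\tau)\|+C\sqrt t\le(\bar\varepsilon/\varepsilon_1)Y+C(W_\tau+t)^{1/2}.$$
Hence $W_t\le C_0(W_\tau+t)$ for a constant $C_0$. Thus $N$ never exceeds the first index $N_*\ge C_0$ with $K_{N_*}\in\mathcal K$.

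After a step of an episode, or at the end of a successful safe phase, the rules give $W_n\le Cn$. During a safe phase, $W_n\le N(W_\tau+n)$ except possibly at its final time. There, (5) and $\|K_N\|\le C$ give $W_n\le C(W_\tau+n)$. Fewer than $N_*$ safe phases fail, so $W_n\le Cn$ always.

Finally, let $T=\max(\tau,W_\tau,1)\le C(\tau+1)$. If a safe phase continues past time $t$, then $4N(t-2T-1)\le W_t\le N(T+t)$. This implies $t\le5T$. ∎

Consequently $E_n\le Cn\nu_n^2$. Also, every sum in Lemma 1 is $O(n\mu_n^2)$, even when restricted to a subinterval of $[0,n)$.

**Lemma 3.** $W_n=nJ_0+\mathcal D_n-\|x(n)\|_P^2+O(n\nu_n)$.

*Proof.* Sum (3) along the trajectory. Apart from $\|x(0)\|_P^2$, the remainder is
$$\sum_{t<n}\big(\|x(t+1)\|_P^2-\|\theta_0z(t)\|_P^2-J_0\big).$$
Expand it using (1). The terms without $\Delta$ sum to $O(n\mu_n^2)$ by Lemma 1. The others are $O(\sqrt{nE_n}+E_n)$ by Cauchy–Schwarz. ∎

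**Lemma 4.** *There are constants $L\ge1$, $t_0$, and $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Every estimate computed at a time $t\ge t_0$, from data with amplitude $a\ge\bar\mu_t$, satisfies $\|\widetilde\theta-\theta_0\|\le L\bar\mu_t$.*

*Proof.* The data come from an interval of length at least $t/2$, on which $u=Gx+as$ with $G$ fixed. All sums below are over that interval.

For a unit vector $v$, use
$$(v'x(l+1))^2\ge\tfrac12\big(v'\theta_0z(l)+v'\xi(l+1)\big)^2-\|\Delta(l)\|^2 .$$
With Lemma 1, this gives $\sum xx'\succeq\kappa tI$ for large $t$ and small $\varepsilon$. Since $\sum\|Gx\|^2\le Ct$, we get $\|G\|\le C$. For $w=[x',s']'$, Lemma 1 also gives $\sum ww'\succeq\kappa tI$.

Least squares is invariant under the change of regressors from $z$ to $w$. Writing $\widetilde\theta-\theta_0=[M_A,M_B]$, its normal equations are
$$[M_A+M_BG,\ aM_B]\sum ww'=\sum(\xi+\Delta)w'. \tag{6}$$
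The right side is $O(t\nu_t)$. Thus $M_A+M_BG$ and $aM_B$ are $O(\nu_t)$, and the error is at most $C\nu_t/a$. In the general case $\nu_t\le2\bar\mu_t^2$, which proves the claim.

In the smooth case, $\|\Delta-\Delta^\circ\|\le\varepsilon a\sqrt r$, so $\sum\Delta s'=O(t\mu_t^2+\varepsilon at)$. The last $r$ columns of (6), together with $\sum xs'=O(t\mu_t^2)$, give $\|M_B\|\le C(\mu_t^2/a+\varepsilon)\le C\bar\mu_t$. Then $\|M_A\|\le C\nu_t+C\|M_B\|\le C\bar\mu_t$. ∎

Put $\Lambda=1600L^2$, and increase $t_0$ so that $\Lambda\mu_{t_0}\le1/2$. The next lemma is the self-tuning property.

**Lemma 5.** *Let $\varepsilon\le\varepsilon_0$, and suppose an estimate is accepted at a time $\sigma\ge t_0$ with $\mu_\sigma\ge\varrho$. From then until the next abort, the stack is never empty, and the depth and working model at time $n$ satisfy*
$$2^{-j}+\|\widehat\theta-\theta_0\|\le C\bar\mu_n/\mu_\sigma .$$

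*Proof.* All statements concern the period up to the next abort. Call an acceptance time $t\ge\sigma$ *early* if $\mu_t\ge\varrho$. For such $t$, let $j(t)$ be the depth just after the acceptance. Let $i(t)$ be the largest integer with $2^{-i(t)}\ge\Lambda\mu_t$, and put $g(t)=\min(j(t),i(t))\ge1$.

Every amplitude used up to time $t$ is at least $\mu_t$. By Lemma 4, the estimate $\widetilde\theta$ accepted at $t$ is within $L\mu_t$ of $\theta_0$.

*After time $t$, the depth never falls below $g=g(t)$.* Consider a later episode at depth $g$, ending at $t'\ge2t$, with the first $g$ stack entries still in place. Its amplitude is $2^{-g}\ge\mu_t\ge\bar\mu_{t'}$. So its estimate is within $L\mu_t$ of $\theta_0$, and hence within $2L\mu_t$ of $\widetilde\theta$.

For each $i\le g$, the estimate $\widetilde\theta$ satisfies the inequality in (4) at time $t$, trivially so if it is $\theta^{(i)}$ itself. Between $t$ and $t'$, the right side of that inequality grows by at least
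$$(1-\sqrt{0.9})(2^{-i}\mu_t)^{1/2}\ge\tfrac1{20}\sqrt\Lambda\,\mu_t=2L\mu_t .$$
The new estimate is therefore accepted, which proves the assertion.

It follows that the next acceptance time $t'$ comes after at most $j(t)-g(t)+1$ episodes. Since $2^{-j(t)}\ge\mu_t$ and $2^{-i(t)}<2\Lambda\mu_t$, we have $t'\le4\Lambda t$.

*At every early time, $2^{-g(t)}/\mu_t\le C/\mu_\sigma$.* This holds at $\sigma$. Let $t<t'$ be consecutive early times.

- If $j(t)\le i(t)$, then $t'=2t$ and the depth increases. So $g(t')=\min(g(t)+1,i(t'))$. As $\mu_{2t}\ge\mu_t/2$, the ratio at $t'$ is at most the larger of $2\Lambda$ and the ratio at $t$.
- If $j(t)>i(t)$, then $g(t')\ge i(t)$. The ratio at $t'$ is at most $2\Lambda\mu_t/\mu_{t'}\le2\Lambda(4\Lambda)^{1/4}$.

The bound follows by induction.

Now let $t$ be the last early time not exceeding $n$. Either $n\le4\Lambda t$, or the next acceptance is not early, in which case $\mu_{4\Lambda t}<\varrho$. In both cases $\mu_t\le C\bar\mu_n$. The depth at time $n$ is at least $g=g(t)$. Both $\widehat\theta$ and the estimate accepted at $t$ lie within $2^{1-g}$ of $\theta^{(g)}$. Hence $\|\widehat\theta-\theta_0\|\le2^{2-g}+L\mu_t$, and the lemma follows. ∎

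## Appendix B: Proofs of Theorem 1 and Corollary 1

Take $t_0$ large enough that every $\theta$ within $L\mu_{t_0}$ of $\theta_0$ has three properties: it is stabilizable, $\|G(\theta)-G_0\|\le C\|\theta-\theta_0\|$, and $A_0+B_0G(\theta)$ contracts $\|\cdot\|_P$ by a fixed factor below one. Step 3 adds one more requirement on $t_0$.

We will choose deterministic times $t_0\le t_1\le t_2\le t_3$, and then decrease $\varepsilon_0$ depending on them. The constants $C$ in Steps 1–3 do not depend on these times. For $\varepsilon>\varepsilon_0$, the theorem follows from Lemma 2. So assume $\varepsilon\le\varepsilon_0$.

**Step 1: Bounds during a run.** A *run* is the period from an acceptance time $\sigma\in[t_0,t_3]$ up to and including the next abort time. For small $\varepsilon_0$ we have $\varrho\le\mu_{t_3}$, so Lemma 5 applies.

Every working model in a run is within $L\mu_{t_0}$ of $\theta_0$. For models accepted at early times, this is Lemma 4. For later ones, Lemma 5 bounds the error by $C\varrho/\mu_{t_3}$, which suffices if $\varepsilon_0$ is small.

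Lemma 1 and (2) bound $\|\xi(l+1)\|^2$ and $\|\Delta(l)\|^2$ by $Ct\nu_t$ for $l<t$. The contraction property then gives
$$\|x(t)\|^2\le C\|x(\sigma)\|^2+Ct\nu_t \tag{7}$$
throughout the run. By Lemma 5, every input applied before the abort satisfies
$$\|u(t)-G_0x(t)\|^2\le C\mu_\sigma^{-2}\bar\mu_t^2(1+\|x(t)\|^2).$$
Sum this over dyadic intervals, using $Z_t\le Ct$. Since $\mathcal D_\sigma$, $\|x(\sigma)\|^2$, and $\mu_\sigma^{-2}$ are at most $C\sigma$, Lemma 3 and (7) yield
$$\mathcal D_t\le C\sigma t\bar\mu_t^2,\qquad |W_t-tJ_0|+|\overline W_t-tJ_0|\le C\sigma t\nu_t . \tag{8}$$
Here $\overline W_t=W_t+c(x(t),G(\widehat\theta)x(t))$ is the quantity in the abort rule.

It remains to find a run that never ends. The theorem then follows from (8) and Lemma 5, with Lemma 2 covering $n<\sigma\le t_3$.

**Step 2: A long run never ends.** At time $t_0$ the depth is bounded. Each episode at most doubles the time, and ends in an acceptance, a deletion, or an abort. Together with Lemma 2, this shows that an acceptance occurs at some $\sigma\in[t_0,t_1]$, for a deterministic $t_1$.

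Let $C_1=Ct_1$, with $C$ from (8). Choose $t_2\ge t_1$ large, and then $\varepsilon_0$ small, so that $4C_1\nu_{t_2}\le t_2^{-1/3}$. Suppose the run from $\sigma$ is not aborted by time $8t_2$. The abort rule at $t_2$ and (8) give
$$J_0\le2N-t_2^{-1/3}+C_1\nu_{t_2}.$$
Hence, at every time $t\ge8t_2$ in the run,
$$\overline W_t/t\le J_0+C_1\nu_{t_2}\le2N-\tfrac12t_2^{-1/3}\le2N-t^{-1/3}.$$
So the run is never aborted.

**Step 3: Otherwise, the next run never ends.** Suppose the run of Step 2 is aborted by time $8t_2$. By Lemma 2, a safe phase then succeeds at a time $\sigma\in[t_0,t_3]$, for a deterministic $t_3$.

The rules of that phase give $W_\sigma\le\frac32N\sigma$ and $c_{\sigma-1}\le4N$. The latter implies $\|x(\sigma)\|^2\le C\sigma\nu_\sigma$. The phase lasted at least $\sigma/2$ steps, with $u-G_0x=(K_N-G_0)x+s$. So Lemma 1 gives $\mathcal D_\sigma\ge\frac\sigma2\operatorname{tr}H-C\sigma\nu_\sigma$. By Lemma 3,
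$$J_0+\tfrac12\operatorname{tr}H\le\tfrac32N+C\nu_{t_0}. \tag{9}$$

In the run from $\sigma$, the amplitude is at most $1/2$. Thus
$$\|u-G_0x\|_H^2\le\tfrac12\|s\|_H^2+C\mu_{t_0}^2\|x\|^2,$$
and $\mathcal D_t-\mathcal D_\sigma\le\frac12(t-\sigma)\operatorname{tr}H+Ct\nu_{t_0}$. Apply Lemma 3 at $\sigma$ and at $t$, and use (7) and (9):
$$\overline W_t\le W_\sigma+(t-\sigma)\big(J_0+\tfrac12\operatorname{tr}H\big)+Ct\nu_{t_0}\le\big(\tfrac32N+C\nu_{t_0}\big)t .$$
We may require $C\nu_{t_0}+t_0^{-1/3}\le1/2$. The run is then never aborted, and Theorem 1 is proved. ∎

For Corollary 1, the first statement follows by letting $\delta\to0$. For the second, fix an integer $b$. Run the policy a second time with the same noise and signs, under the perturbation $\Delta(t)\mathbf 1\{E_{t+1}\le b\}$ taken from the original trajectory. This perturbation has gain $(0,b)$, and the two trajectories coincide when $\sup_nE_n\le b$. Apply Theorem 1, let $\delta\to0$, and take the union over $b$. ∎

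## Appendix C: Proof of Theorem 2

**Part (a).** Fix $\gamma\in(1/\varepsilon,1/\varepsilon^\star)$. Following [20], set $M_0=0$ and, as long as $M_k\prec\gamma^2I$, define
$$\|x\|_{M_{k+1}}^2=\min_u\max_w\big\{\|z\|^2-\gamma^2\|w\|^2+\|\theta_0z+w\|_{M_k}^2\big\},\qquad z=[x',u']'. \tag{10}$$
The matrices $M_k$ are nondecreasing. Suppose the recursion never stops. Then $M_k\to M$, and the minimizing gains are bounded. A limit point $K$ of these gains satisfies
$$\|z\|^2-\gamma^2\|w\|^2+\|\theta_0z+w\|_M^2\le\|x\|_M^2\quad\text{for }u=Kx\text{ and all }x,w.$$
So $K$ is stabilizing and $\varepsilon(K)\ge1/\gamma>\varepsilon^\star$, a contradiction. The recursion therefore stops at some $k$, and $\|v\|_{M_k}\ge\gamma$ for a unit vector $v$.

A *round* of size $\lambda$ has $k+1$ steps, in which $\Delta=w-\xi$. In the first step $w=\pm\lambda v$, with the sign chosen so that the next state has $M_k$-norm at least $\gamma\lambda$. In the other steps, $w$ is the maximizer in (10) for $M_{k-1},\dots,M_0$ in turn, which is linear in $z$. Whatever the inputs, summing over the round gives
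$$\sum\|z\|^2\ge\gamma^2\sum\|w\|^2,\qquad\sum\|w\|^2\ge\lambda^2. \tag{11}$$

Let $S_t=\varepsilon^2(t+Z_t)-E_t$ be the unused budget. Play $\Delta=0$ until $S=S_t\ge\sqrt t>0$, and then start a round with $\lambda^2=\kappa_1S$. Abandon the round by playing $\Delta=0$ if either

1. the current noise has $\|\xi\|^2>\kappa_2\lambda^2$, or
2. playing $\Delta=0$ leaves a budget of at least $S+\lambda^2$.

Repeat this procedure indefinitely.

While a round continues, $\varepsilon^2\|z\|^2$ is at most $\lambda^2$ plus the energy already spent in the round. By induction over its steps, the round spends at most $C\lambda^2$. This is at most $S$ for small $\kappa_1$, so (2) holds with $b=0$. Since $\varepsilon\gamma>1$, (11) shows that a completed round adds at least $\kappa\lambda^2$ to the budget, provided $\kappa_2$ is small.

Almost surely $\|\xi(t)\|^2=O(\log t)$, so the first kind of abandonment occurs finitely often. Eventually the rounds follow one another without waiting, and each multiplies the budget by at least a fixed factor above one. Thus $S_t$, and with it $Z_t$, grows exponentially.

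**Preliminaries for (b) and (c).** Suppose $W_n/n\to J(\theta)$ almost surely on an unperturbed system $\theta$. Then $\|x(n)\|^2=o(n)$. Identity (3) for $\theta$ and the martingale law of large numbers give, almost surely,
$$\sum_{t<n}\|u(t)-G(\theta)x(t)\|^2=o(n),\qquad\liminf_n\lambda_{\min}\Big(\frac1n\sum_{t<n}x(t)x(t)'\Big)\ge\lambda_{\min}(\Sigma). \tag{12}$$
Now change the conditional mean of the first $\tau$ transitions by any function of the observed history. The law of the trajectory is replaced by an equivalent one, because the likelihood ratio is a finite product of ratios of Gaussian densities.

Let $\bar A=A_0+B_0G_0$. Since $A_0=(I+B_0Q_u^{-1}B_0'P)\bar A$, we have $\bar A\ne0$. Choose $V\in\mathbb R^{p\times r}$ with $\|V\|=1$ and $V'P\bar A\ne0$. We use the derivative formula from [4]:
$$G\big(\theta_0+\eta V[-G_0,I]\big)=G_0-\eta H^{-1}V'P\bar A+O(\eta^2). \tag{13}$$

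**Part (b).** Let $\theta=\theta_0+\sqrt\varepsilon\,V[-G_0,I]$. Set $\Delta(t)=\sqrt\varepsilon\,V(u(t)-G_0x(t))$, unless this would make $E_{t+1}>\varepsilon^2(t+1)$. In that exceptional case set $\Delta(t)=0$. The gain is $(\varepsilon,0)$.

If there are infinitely many exceptions, then $\sum_{t<n}\|u(t)-G_0x(t)\|^2>\varepsilon n$ infinitely often, as required. If there are none after time $\tau$, the trajectory coincides with that of a plant equal to $\theta$ from $\tau$ on. Apply the equivalence of laws for each fixed $\tau$. It shows that (12) holds almost surely on the event of finitely many exceptions. By (13), on that event
$$\liminf_n\mathcal D_n/n\ge\kappa\|G(\theta)-G_0\|^2\ge\kappa\varepsilon .$$

**Part (c).** Consider the equation $K=G(\theta_0+\eta V[-K,I])$. At $\eta=0$ its right side does not depend on $K$. By the implicit function theorem and (13), it has a solution $K\ne G_0$ for some small $\eta\neq0$. Put $\theta=\theta_0+\eta V[-K,I]$.

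The systems $\theta$ and $\theta_0$ have the same closed loop under $K=G(\theta)$. So $J(\theta)$ is the average cost of $K$ on $\theta_0$, which exceeds $J_0$ because $\Sigma\succ0$. This gap depends on neither $\varepsilon$ nor the policy.

On the system $\theta$, (12) shows that $(\theta-\theta_0)z(t)=\eta V(u(t)-Kx(t))$ has energy $o(n)$. Hence, for some $\tau$, the event
$$W_n/n\to J(\theta),\qquad\sum_{\tau\le t<n}\|(\theta-\theta_0)z(t)\|^2\le\varepsilon^2n\quad\text{for all }n$$
has positive probability. By equivalence, it still does for the plant that equals $\theta_0$ before $\tau$ and $\theta$ afterwards. Take $\Delta(t)=0$ for $t<\tau$ and $\Delta(t)=(\theta-\theta_0)z(t)$ afterwards, stopping just before the displayed energy bound would fail. This proves (c). ∎

## Appendix D: Proof of Theorem 3

Let $d=A_0+B_0G_0$, so that $|d|<1$, and write $n=n_k$. In the unperturbed run the closed loop tends to $d$ on $\Omega_0$. Therefore, almost surely on $\Omega_0$, we have $x(t)=O(\log t)$, and $T=\sum_{t<n}x(t)^2$ is of order $n$.

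Let $[\widetilde A,\widetilde B]$ be the least squares fit at time $n$. Its squared error is $O(\log\lambda_{\max}(U_k)/\lambda_{\min}(U_k))$ almost surely [22], so its error is $O(n^{-1/6})$. Define
$$\bar g=\frac1T\sum_{t<n}x(t)u(t),\qquad Y_k=\sum_{t<n}(u(t)-\bar gx(t))^2,\qquad h=g_k-\bar g,$$
and let $m=\widetilde A-A_0+(\widetilde B-B_0)g_k$. Then $Y_k\ge\lambda_{\min}(U_k)$ and $h=O(n^{-1/5})$.

**The effect of a break.** Suppose $A_0$ changes by $e$ at time $n$. With sums over the next episode, put
$$V=\sum x(t)^2,\qquad \zeta=V^{-1}\sum x(t)\xi(t+1),\qquad \omega=\frac{TV}{T+V}.$$
The rank-one update of least squares gives
$$Y_{k+1}=Y_k+\omega h^2,\qquad\widetilde B^+=\widetilde B+\chi\,(e+\zeta-m),\qquad\chi=\frac{\omega h}{Y_k+\omega h^2}. \tag{14}$$
The fitted closed loop at $g_k$ moves by a fraction in $[0,1]$ of $e+\zeta-m$.

In the unperturbed run, $Y_k$ is bounded below by a growing geometric sequence. So $Y_{k+1}\ge(1+\kappa)Y_k$ infinitely often. Since $\omega\le T\le Cn$, there are infinitely many $k$ with $nh^2\ge\kappa Y_k$. We restrict attention to these, for which $|h|\ge\kappa n^{-3/10}$.

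Let $\chi^\circ$ be $\chi$ with $V$ replaced by $V^\circ=(n_{k+1}-n_k)/(1-d^2)$. Then $|\chi^\circ|$ is of order $1/|h|$. Choose
$$e_k=m-\widetilde B/\chi^\circ=O(n^{-1/6}).$$

From now on, limits and orders are in conditional probability given the history. The closed loop after the break tends to $d$, so $V/V^\circ\to1$ and $\zeta=O(n^{-1/2})$. Hence $\chi/\chi^\circ\to1$ and $\chi\zeta\to0$. By (14), the new fit $\widetilde\theta^+$ tends to $[d,0]$.

**The bootstrap does not correct the fit.** The past gains are bounded. So the fitted closed loops tend to $d$, uniformly over all past episodes. The centered residuals are $O(\log n)$, and their empirical variance tends to one. The simulated states $\widehat x(t)$ are therefore $O(\log n)$.

Expand $\widehat x(t+1)^2$, and apply Azuma's inequality to the cross term and to the centered squared noise. With probability tending to one, the sum of $\widehat x(t)^2$ over episode $l$ is at least $\kappa n_l$, for every $l\le k$ with $n_l\ge n^{1/4}$. The corresponding sums for the actual system are at most $Cn_l$, and earlier episodes contribute $O(n^{1/4})$ to $U_k$. Since the two paths use the same gains, the simulated Gram matrix satisfies $\lambda_{\min}(\widehat U)\ge\kappa n^{2/5}$.

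For centered noise bounded by $R$, the self-normalized inequality [23] bounds the squared least squares error by $O(R^2\log\det(I+\widehat U)/\lambda_{\min}(\widehat U))$ in probability, when $\lambda_{\min}(\widehat U)\ge1$. The squared distance between the refit and $\widetilde\theta^+$ is thus $O(n^{-2/5}\log^3n)$.

So the refit also tends to $[d,0]$. This parameter is stabilizable and has optimal gain zero, whence $g_{k+1}\to0$. On $[n_{k+1},n_{k+2})$, the actual closed loop then tends to $A_0$, with $|A_0|>1$. Given the history at $n_{k+1}$, the state $x(n_{k+2}-1)$ is Gaussian with variance exponentially large in $n$. Its cost alone exceeds $\exp(\kappa n)$ with probability tending to one. ∎
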